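\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\MSPE}{\mathbf{MSPE}}
\newcommand{\MI}{\mathbf{MI}}
\newcommand{\VI}{\mathbf{VI}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
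\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{remark}{Remark}

\title{\bf Sharp limits of least squares forecasting with non-informative predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vectorial Misspecification-Resistant Information Criterion of [G.A. D\'iaz Rubio, S. Giannerini, G. Goracci: \emph{A multivariate extension of the Misspecification-Resistant Information Criterion}. arXiv:2202.09225 (2022)] is illustrated with a candidate model whose predictor is independent of the response. We ask how well such a model can forecast when the number and the spectra of its predictors are chosen freely. The predictors are independent linear processes, their number is a fraction of the sample size, and the fit is by ordinary least squares. The answer is governed by the ratio $\kappa$ between the largest and the smallest value of the spectral density of the response. One step ahead, pure noise never improves on the unconditional mean if $\kappa\le 5.077\ldots$, and this explicit constant is optimal. At horizon $h$ the threshold is $1+(\pi^2/2+o(1))/\log h$. On the other hand, suitable noise always brings the one-step mean squared error within a factor $1+4\log\kappa$ of that of the Wiener--Kolmogorov predictor, and the constant $4$ is optimal. Finally, for the bivariate process of the cited article, we show that independent copies of the informative predictor can forecast better than the predictor itself.
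\end{abstract}

\section{Introduction}\label{sec:intro}

Forecasting models for time series are usually compared through their Mean Squared Prediction Error (MSPE). A good fit in the sample can be produced by predictors that are unrelated to the response \citep{GN74}, and the error out of sample is expected to expose them. With independent observations it does, since an irrelevant predictor can only add variance. In a time series, however, the value to be predicted is correlated with the sample used for estimation. The estimation error then contains information on the future, and its effect on the MSPE can have either sign.

For a fixed number of predictors this effect is described by \citet{HIT19}. They write the MSPE of a possibly misspecified model as a misspecification index plus $n^{-1}$ times a variability index, and build on this the Misspecification-Resistant Information Criterion. \citet{DGG22} obtain the matrix version of the decomposition and a vectorial criterion (VMRIC). Their example contains a model, called Model~2, whose only predictor is an autoregression independent of the response. It serves as the inferior candidate. Yet its variability index depends on the autocorrelation of the predictor and can have a negative eigenvalue. This leads to our question: \emph{how well can a model forecast if all of its predictors are noise?}

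Some ways in which noise can help are known. \citet{LMNS23} add noise variables to informative ones until the predictors outnumber the observations, which induces shrinkage. \citet{N25} shows that, with far more features than observations, the interpolating forecast is a kernel average of past responses that favours the recent ones when the predictors are persistent. The closest work is that of \citet{AZP24}. They compute the asymptotic risk of ridge regression for Gaussian designs with a given separable space--time covariance, and treat both serially correlated errors and test points correlated with the sample. These contributions evaluate the forecast produced by given predictors. To our knowledge, the best forecast that non-informative predictors can produce has not been studied.

In this work we study this extremal problem for ordinary least squares, with fewer predictors than observations. We find the exact amount of spectral variation that the response must have before noise can be useful one step ahead, and the asymptotic behaviour of that threshold at long horizons (Theorem~\ref{thm:threshold}). We then show that noise can always come within a logarithmic factor of the optimal linear forecast, and we find the sharp constant (Theorem~\ref{thm:eff}). Both results rest on a spectral formula for the limit of the MSPE matrix (Theorem~\ref{thm:limit}). Its random matrix ingredients are of a known type: see \citet{AZP24} for Gaussian predictors with a common spectrum, \citet{BC16} for Gram matrices of mixtures and \citet{DLLM20} for expected random projections. We prove the version that we need, for non-Gaussian predictors with different spectra, by the leave-one-out method of \citet{SB95}.

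Section~\ref{sec:notation} fixes the notation and recalls the case of one predictor. Section~\ref{sec:main} contains the results: the limit of the MSPE matrix in Section~\ref{sub:limit}, the threshold in Section~\ref{sub:threshold} and the efficiency bound in Section~\ref{sub:eff}. Section~\ref{sec:example} returns to the example of \citet{DGG22}. The proofs are in Section~\ref{sec:proofs}, and two auxiliary lemmas are in Appendix~\ref{app}.

\section{Notation and preliminaries}\label{sec:notation}

Let $\{\by_t\}$ and $\{\bx_t\}$ be centred, weakly stationary processes of dimensions $d$ and $m$, observed for $1\le t\le n$. Fix a horizon $h\ge1$ and put $N=n-h$. The least squares forecast from the model $\by_{t+h}=\mb B_h\bx_t+\boldsymbol\eps_t^{(h)}$ and its MSPE matrix are
\begin{gather*}
\hat\by_{n+h}=\Big(\sum_{t=1}^N\by_{t+h}\bx_t^\top\Big)\Big(\sum_{t=1}^N\bx_t\bx_t^\top\Big)^{-1}\bx_n,\\
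\MSPE_h=\E\big[(\by_{n+h}-\hat\by_{n+h})(\by_{n+h}-\hat\by_{n+h})^\top\big].
\end{gather*}
We use $\norm{\cdot}$ for the Euclidean and the spectral norm, $\norm{\cdot}_F$ for the Frobenius norm and $\preceq$ for the Loewner order.

For a function on $[-\pi,\pi]$ we write $\int\varphi=(2\pi)^{-1}\int_{-\pi}^{\pi}\varphi(\lambda)\,d\lambda$ and $\hat\varphi(s)=\int\varphi e^{\ii s\lambda}$. The measure $|E|$ of a set and the convolution $*$ have the same normalization, and suprema and infima of functions are essential ones. Spectral densities are scaled so that their Fourier coefficients are the autocovariances. We put $\bGam(s)=\E[\by_{t+s}\by_t^\top]$ and denote by $\bG$ the real part of the spectral density matrix of $\{\by_t\}$. Thus, for $\mb b\in\mathbb R^d$, the process $\{\mb b^\top\by_t\}$ has the even spectral density $\mb b^\top\bG\mb b$. The Dirichlet kernel and its Lebesgue constant are
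\[
D_h(\lambda)=\sum_{|s|<h}e^{\ii s\lambda},\qquad \Lambda_h=\int|D_h|\sim\frac{4}{\pi^2}\log h\quad(h\to\infty),
\]
see \citet[Chapter II, \S12]{Z59}.

We also need the classical solution of the linear prediction problem \citep[Chapter 5]{BD91}. Let $\varphi$ be even, bounded and bounded away from zero. Write $\varphi=|a|^2$ on the unit circle, with $a(z)=\sum_{k\ge0}a_kz^k$ outer and the $a_k$ real, and let $H^2$ be the Hardy space. The optimal $h$-step error variance
\[
V_h(\varphi)=\min\Big\{\int|v|^2\varphi:\ v\in1+z^hH^2\Big\}
\]
and its unique minimizer, the \emph{prediction error filter} of $\varphi$, satisfy
\begin{equation}\label{eq:WK}
v=\frac1a\sum_{k<h}a_kz^k,\qquad V_h(\varphi)=\sum_{k<h}a_k^2,\qquad V_1(\varphi)=\exp\int\log\varphi .
\end{equation}

\subsection{The case of one non-informative predictor}

For $m=1$, and under regularity conditions, \citet[Theorem 1]{DGG22} prove that $\MSPE_h=\MI_h+N^{-1}(\VI_h+o(1))$. If the predictor is independent of the response and has autocorrelations $\rho_x(s)$, then $\mb B_h=\mb 0$ and the two indices reduce to
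\begin{equation}\label{eq:VI}
\MI_h=\bGam(0),\qquad \VI_h=\sum_{|s|<h}\rho_x(s)\bGam(s).
\end{equation}
No model has a larger misspecification index, since $\bGam(0)$ is the error of the unconditional mean. For $h=1$ we have $\VI_1=\MI_1$, so the predictor is harmful whatever its spectrum. For $h\ge2$ it can help, but only by $O(n^{-1})$.

\section{Forecasting with many non-informative predictors}\label{sec:main}

From now on the number of predictors is proportional to the sample size.

\begin{assumptions}\leavevmode
\begin{itemize}
\item[(C1)] The spectral density matrix of $\{\by_t\}$ exists and is bounded.
\item[(C2)] The predictors form a fixed number $J$ of groups, of sizes $m_j$, with $m_j/n\to c_j>0$ and $c=\sum_jc_j<1$. If $i$ belongs to group $j$, then $x_{t,i}=\sum_{k\ge0}\psi_{j,k}\xi_{t-k,i}$, and the spectral density $f_j=|\sum_k\psi_{j,k}e^{\ii k\lambda}|^2$ is bounded and bounded away from zero.
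\item[(C3)] The $\xi_{t,i}$ are i.i.d.\ and independent of $\{\by_t\}$. They are sub-Gaussian, with mean zero, unit variance and a bounded density.
\end{itemize}
\end{assumptions}

The forecast does not change if $\bx_t$ is multiplied by a nonsingular matrix. Hence, any such mixture of these predictors is covered too, and we may rescale the $f_j$. We do it so that
\begin{equation}\label{eq:norm}
c_j=\int q_j,\qquad\text{where}\quad q_j=\frac{f_j}{1+f},\quad f=\sum_jf_j,\quad q=\sum_jq_j=\frac f{1+f}.
\end{equation}
Exactly one rescaling achieves this. Indeed, the factors $e^{\theta_j}$ do so if and only if $\theta$ is a critical point of $\int\log(1+\sum_je^{\theta_j}f_j)-\sum_jc_j\theta_j$. This function is strictly convex. It is also coercive, since it differs by a bounded amount from $\max(0,\theta_1,\dots,\theta_J)-\sum_jc_j\theta_j$.

\begin{definition}
A \emph{design} is a finite family $\mb f=(f_1,\dots,f_J)$ of positive even functions that are bounded and bounded away from zero.
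\end{definition}

Every design is realized by Gaussian predictors, in the proportions given by (\ref{eq:norm}).

\subsection{Asymptotic decomposition of the MSPE matrix}\label{sub:limit}

Given a design and a bounded function $g$, consider the linear system in $\sigma_1,\dots,\sigma_J$
\begin{equation}\label{eq:system}
c_j\sigma_j=\int q_jU\quad(1\le j\le J),\qquad U=(1-q)g+\sum_lq_l\sigma_l .
\end{equation}
The matrix with entries $c_j^{-1}\int q_jq_l$ is nonnegative and has row sums below one. By the Neumann series, (\ref{eq:system}) has a unique solution, of the form $\sigma_j=\int\pi_jg$ with $\pi_j$ positive, even and bounded. Since $g\equiv1$ gives $\sigma_j=1$, we have $\int\pi_j=1$. For $J=1$, $\pi_1=q(1-q)/\int q(1-q)$.

Let $v$ be the $h$-step prediction error filter of $1+f$, and define
\[
k_h=|v|^2+\sum_jP_j\pi_j,\qquad P_j=\int|v|^2f_j,\qquad \omega=|1-v|^2+|v|^2f .
\]

\begin{theorem}\label{thm:limit}
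Under (C1)--(C3) and the normalization (\ref{eq:norm}),
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\MSPE_h=\int k_h\bG=\MI_h+\sum_{|s|<h}\hat\omega(s)\bGam(s)+\sum_j\int\big(P_j\pi_j-|v|^2f_j\big)\bG .
\end{equation}
If $J=1$ and the autocorrelations of the predictors are held fixed, the limit equals $\MI_h+c\,\VI_h+O(c^2)$ as $c\to0$, with $\VI_h$ as in (\ref{eq:VI}).
\end{theorem}

\begin{remark}
The second term in (\ref{eq:limit}) is the analogue of the variability index. The third has no counterpart in (\ref{eq:VI}). Its kernel integrates to zero, so it transfers weight between frequencies. One step ahead it is the only possible source of a gain.
\end{remark}

Since $k_h$ is scalar, we can study one linear combination of the responses at a time. For a bounded, even $g\ge0$ with $\int g>0$, put
\[
R_h(g;\mb f)=\int k_hg,\qquad R_h^*(g)=\inf_{\mb f}R_h(g;\mb f),\qquad \kappa(g)=\frac{\sup g}{\inf g}.
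\]
The infimum is over all designs, with any number of groups. Letting $c\to0$ shows that $R_h^*(g)\le\int g$.

\subsection{The threshold for a gain}\label{sub:threshold}

Noise improves on the unconditional mean when $R_h^*(g)<\int g$. The corresponding threshold is
\[
\kappa_h=\sup\Big\{\kappa\ge1:\ R^*_h(g)=\int g\ \text{ whenever }\kappa(g)\le\kappa\Big\}.
\]
For $h=1$ it is determined by the constant
\begin{equation}\label{eq:Delta}
\Delta=\min_{0<x<1}\left(\frac{\sqrt{x(1-x)}+\sqrt{-\log(1-x)}}{x}\right)^2=4.077\ldots,
\end{equation}
where the minimum is attained near $x=0.903$.

\begin{theorem}\label{thm:threshold}\leavevmode
\begin{itemize}
\item[(i)] If $\sup g-\inf g\le\Delta\inf g$, then $R_1(g;\mb f)>\int g$ for every design.
\item[(ii)] If $\sup g-\inf g>\Delta\int g$, then $R_1(g;\mb f)<\int g$ for some design with $J=1$.
\item[(iii)] We have $\kappa_1=1+\Delta=5.077\ldots$ and, for $h\ge2$,
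\[
1+\frac2{\Lambda_h+1}\le\kappa_h\le1+\min\Big\{\Delta,\frac2{\Lambda_h-1}\Big\}.
\]
In particular, $\kappa_h-1\sim\pi^2/(2\log h)$ as $h\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
Suppose that $\bSig\preceq\bG(\lambda)\preceq(1+\Delta)\bSig$ for all $\lambda$ and some positive definite $\bSig$. By (i), applied to every linear combination, $\lim_n\MSPE_1-\MI_1$ is positive definite for every design. Under (ii), instead, each predictor is harmful when used alone, by (\ref{eq:VI}), while together they beat the mean.
\end{remark}

\subsection{Efficiency relative to the optimal linear forecast}\label{sub:eff}

Since $k_h\ge|v|^2$, we have $R_h^*(g)\ge V_h(g)$. The unconditional mean can be very far from this bound. For instance, if $g=\kappa$ on a set of measure $1/\log\kappa$ and $g=1$ elsewhere, then $\int g\ge V_1(g)\,\kappa/(e\log\kappa)$. The next theorem shows that noise reduces the ratio to a logarithm.

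\begin{theorem}\label{thm:eff}\leavevmode
\begin{itemize}
\item[(i)] If $\kappa(g)<\infty$, then for every $h\ge1$
\[
R_h^*(g)\le\{1+4h\log\kappa(g)\}\,V_h(g),
\]
even when the infimum is restricted to designs with $J=1$.
\item[(ii)] For $h=1$ the constant $4$ is optimal:
\[
\sup_{g:\ \kappa(g)\le\kappa}\frac{R_1^*(g)}{V_1(g)}=(4+o(1))\log\kappa\qquad(\kappa\to\infty).
\]
\end{itemize}
\end{theorem}

\begin{remark}
The designs used in the proofs depend on $g$, but not on the observed series. We do not propose them as a forecasting method. They measure how much of an out-of-sample gain can occur without any information in the predictors. The lower bounds refer to predictors that satisfy (C2)--(C3), with the design fixed as $n\to\infty$. For a fixed $h\ge2$ we determine neither the exact value of $\kappa_h$ nor the best constant in Theorem~\ref{thm:eff}(i).
\end{remark}

\section{Example: independent copies of an AR(2) predictor}\label{sec:example}

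The bivariate process of \citet[Section 4]{DGG22} is
\[
\by_{t+1}=\mb aw_t+\boldsymbol\eps_{t+1},\qquad w_t=\phi_1w_{t-1}+\phi_2w_{t-2}+\delta_t .
\]
Here $\{\boldsymbol\eps_t\}$ and $\{\delta_t\}$ are independent, centred i.i.d.\ sequences, $\Var(\boldsymbol\eps_t)=\bSig_\eps$, and $\sigma_\delta^2=(1+\phi_2)\{(1-\phi_2)^2-\phi_1^2\}/(1-\phi_2)$, so that $\Var(w_t)=1$. The horizon is $h=2$. Model~1 uses the predictor $w_t$, and Model~2 an independent AR(1) process. Their misspecification indices are, respectively,
\begin{equation}\label{eq:MI12}
\bSig_\eps+\Big\{1-\frac{\phi_1^2}{(1-\phi_2)^2}\Big\}\mb a\mb a^\top\qquad\text{and}\qquad\bSig_\eps+\mb a\mb a^\top .
\end{equation}

We add a Model~3, whose $m\sim cn$ predictors are Gaussian AR(2) processes with coefficients $\phi_1,\phi_2$, independent of each other and of everything else. Its misspecification index is that of Model~2. Put $\Phi=|1-\phi_1e^{\ii\lambda}-\phi_2e^{2\ii\lambda}|^2$. The design is $f=\theta/\Phi$, where $\theta$ solves $c=\int\theta/(\theta+\Phi)$, and $\bG=\bSig_\eps+(\sigma_\delta^2/\theta)f\,\mb a\mb a^\top$. As $q(1-q)f=q^2$, Theorem~\ref{thm:limit} gives
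\begin{equation}\label{eq:model3}
\lim_n\MSPE_2=\mu\,\bSig_\eps+\nu\,\mb a\mb a^\top,\qquad \mu=V_2(1+f),\qquad\nu=\frac{\sigma_\delta^2\,c\,P_1}{\theta\int q(1-q)}.
\end{equation}
Let $L=\int\log(1+f)=\int\log(\theta+\Phi)$. From (\ref{eq:WK}), $\mu=e^L[1+\{\int\log(1+f)\cos\lambda\}^2]$. Hence $1\le\mu\le e^L(1+L^2)$, and clearly $P_1\le\mu$.

Now fix $c$ and $|\phi_1|<2$, and let $\phi_2\downarrow-1$. Then $\Phi\to\Phi_0=|1-\phi_1e^{\ii\lambda}+e^{2\ii\lambda}|^2$ uniformly, so $\theta$ tends to the solution $\theta_0>0$ of $c=\int\theta_0/(\theta_0+\Phi_0)$, and $\int q(1-q)$ has a positive limit. Since $\sigma_\delta^2\to0$, we get $\nu\to0$. Moreover $L\to\int\log(\theta_0+\Phi_0)$, which decreases to $\int\log\Phi_0=0$ as $c\downarrow0$. Therefore, for Model~3,
\[
\lim_{c\downarrow0}\ \limsup_{\phi_2\downarrow-1}\ \norm{\lim_n\MSPE_2-\bSig_\eps}=0 .
\]
No forecast can have an MSPE matrix below $\bSig_\eps$. In the same limit the index of Model~1 tends to $\bSig_\eps+(1-\phi_1^2/4)\mb a\mb a^\top$. Thus the model with the worst misspecification index is almost optimal and beats the informative one. This does not contradict the efficiency of the VMRIC, which concerns fixed dimension. It shows that the ranking by $\MI_h$ can be reversed for arbitrarily small $c$.

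\subsection{Numerical values}

For $\phi_1=0$ the integrals are elementary. With $\alpha=1+\phi_2^2+\theta$ and $r=(\alpha^2-4\phi_2^2)^{1/2}$, we have $\int(\theta+\Phi)^{-1}=1/r$, $\int(\theta+\Phi)^{-2}=\alpha/r^3$ and $P_1=c\mu$, so that
\[
c=\frac\theta r,\qquad\mu=\frac{\alpha+r}2,\qquad\nu=\frac{(1-\phi_2^2)\,\mu\,r}{r^2-\theta\alpha}.
\]
Table~\ref{tab} evaluates these formulas. For $\phi_2=-0.99$, one noise predictor for every ten observations removes $88\%$ of the error due to $w_t$ and inflates the rest by $21\%$.

\begin{table}[ht]
\centering
\caption{Coefficients of (\ref{eq:model3}) for $\phi_1=0$. Both indices in (\ref{eq:MI12}) correspond to $\mu=\nu=1$.}\label{tab}
\begin{tabular}{ccccccc}
\toprule
&\multicolumn{3}{c}{$\theta=0.04$}&\multicolumn{3}{c}{$\theta=0.2$}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
$\phi_2$&$c$&$\mu$&$\nu$&$c$&$\mu$&$\nu$\\
\midrule
$-0.75$&0.07&1.08&1.05&0.22&1.34&1.08\\
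$-0.90$&0.09&1.14&0.85&0.22&1.45&0.62\\
$-0.99$&0.10&1.21&0.12&0.22&1.55&0.07\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proofs}

We write $Y_n=O_r(b_n)$ if $Y_n/b_n$ is bounded in $L^r$ for large $n$, and $Y_n=O_*(b_n)$ if this holds for every $r<\infty$. For deterministic matrices, $O(\cdot)$ refers to the spectral norm.

\subsection{Proof of Theorem~\ref{thm:limit}}

The matrices in (\ref{eq:limit}) are symmetric, so it is enough to treat a scalar response with spectral density $g$. Let $\mathcal I=\{1,\dots,N,n\}$ and $\bT(\varphi)=(\hat\varphi(s-t))_{s,t\in\mathcal I}$. Put $\bz_i=(x_{t,i})_{t\in\mathcal I}$, and let $\mb X$ consist of the first $N$ rows of $(\bz_1,\dots,\bz_m)$. For large $n$ it has rank $m$ almost surely, because its entries have a joint density. Let $\bQ$ be the orthogonal projection onto $\{\bz_1,\dots,\bz_m\}^\perp$, let $\be$ be the last coordinate vector and let $\bH=\bT(g)$.

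The forecast error is the inner product of $(y_{t+h})_{t\in\mathcal I}$ with the vector $(-\mb X(\mb X^\top\mb X)^{-1}\bx_n,\,1)$. This is the shortest vector that is orthogonal to all the $\bz_i$ and has last coordinate one, so it equals $\bQ\be/\be^\top\bQ\be$. By independence,
\begin{equation}\label{eq:exact}
\mathrm{MSPE}_h=\E\left[\frac{\be^\top\bQ\bH\bQ\be}{(\be^\top\bQ\be)^2}\right],\qquad\frac1{\be^\top\bQ\be}=1+\bx_n^\top(\mb X^\top\mb X)^{-1}\bx_n .
\end{equation}

Since $\tr\bQ=N+1-m$, the numbers $\gamma_{j,n}=m_j/\E\tr(\bT(f_j)\bQ)$ are bounded and bounded away from zero. Multiply the predictors of group $j$ by $\gamma_{j,n}^{1/2}$, which leaves $\bQ$ unchanged. Their covariance matrix becomes $\bK_j=\gamma_{j,n}\bT(f_j)$, and $\E\tr(\bK_j\bQ)=m_j$. Define
\[
\bK=\sum_j\bK_j,\qquad\bA=(\mb I+\bK)^{-1},\qquad\mb S=\E[\bQ\bH\bQ],\qquad\sigma_{j,n}=\tr(\bK_j\mb S)/m_j=O(1).
\]
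Let $\bQ_i$ be the projection obtained when $\bz_i$ is omitted, and put $\tau_i=\bz_i^\top\bQ_i\bz_i$ and $\tau_i'=\bz_i^\top\bQ_i\bH\bQ_i\bz_i$. We need two propositions.

\begin{proposition}\label{prop:conc}
Let $\mb W$ be $\bQ$ or $\bQ\bH\bQ$, and let $\mb W_i$ be the same matrix with $\bQ_i$ in place of $\bQ$. Uniformly over deterministic unit vectors $\mb a,\mb b$,
\begin{equation}\label{eq:loo}
\mb a^\top(\mb W-\mb W_i)\mb b=O_*(n^{-1}),\qquad\Var(\mb a^\top\mb W\mb b)=O(n^{-1}).
\end{equation}
Moreover, for $i$ in group $j$,
\begin{equation}\label{eq:tau}
\frac{m_j}{\tau_i}=1+O_{3/2}(n^{-1/2}),\qquad\frac{m_j\tau_i'}{\tau_i^2}=\sigma_{j,n}+O_{3/2}(n^{-1/2}).
\end{equation}
\end{proposition}

\begin{proof}
We have $\bQ=\bQ_i-\bPi_i$, with the rank-one projection $\bPi_i=\bQ_i\bz_i\bz_i^\top\bQ_i/\tau_i$. Hence
\[
\bQ\bH\bQ-\bQ_i\bH\bQ_i=-\bPi_i\bH\bQ_i-\bQ_i\bH\bPi_i+(\tau_i'/\tau_i)\bPi_i,\qquad0\le\tau_i'/\tau_i\le\norm{\bH}.
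\]
The inner product of $\bz_i$ with a bounded vector independent of it is $O_*(1)$, and $1/\tau_i=O_*(n^{-1})$, by Lemma~\ref{lem:prob}(a)--(b). This proves the first part of (\ref{eq:loo}).

The Efron--Stein inequality \citep[Theorem 3.1]{BLM13} states that $\Var F\le\sum_i\E(F-F_i)^2$ when $F$ is a function of the independent vectors $\bz_1,\dots,\bz_m$ and $F_i$ is a function of all of them except $\bz_i$. It gives the second part of (\ref{eq:loo}). As $\mb W-\mb W_i$ has bounded rank and norm, $\tr(\bK_j\mb W)-\tr(\bK_j\mb W_i)$ is bounded, and so also $\Var\tr(\bK_j\mb W)=O(n)$. Together with Lemma~\ref{lem:prob}(a), these facts yield $\bz_i^\top\mb W_i\bz_i=\E\tr(\bK_j\mb W)+O_2(n^{1/2})$, that is,
\[
\tau_i/m_j=1+O_2(n^{-1/2}),\qquad\tau_i'/m_j=\sigma_{j,n}+O_2(n^{-1/2}).
\]
Since $m_j/\tau_i=O_*(1)$, H\"older's inequality gives (\ref{eq:tau}).
\end{proof}

\begin{proposition}\label{prop:equiv}
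We have $\E\bQ=\bA+O(n^{-1/2})$ and $\mb S=\bA\big(\bH+\sum_j\sigma_{j,n}\bK_j\big)\bA+O(n^{-1/2})$.
\end{proposition}

\begin{proof}
The identity
\begin{equation}\label{eq:dual}
\mb I-\bQ=\sum_{i=1}^m\frac{\bz_i\bz_i^\top\bQ_i}{\tau_i}
\end{equation}
holds because both sides fix every $\bz_l$ and vanish on the range of $\bQ$. Let $\mb a,\mb b$ be unit vectors and let $i$ be in group $j$. The variable $(\mb a^\top\bz_i)(\bz_i^\top\bQ_i\mb b)$ is $O_*(1)$. Its mean is $\mb a^\top\bK_j\E[\bQ_i]\mb b=\mb a^\top\bK_j\E[\bQ]\mb b+O(n^{-1})$. By (\ref{eq:tau}), taking expectations in (\ref{eq:dual}) gives $\mb I-\E\bQ=\bK\E\bQ+O(n^{-1/2})$, which is the first claim.

Next, multiply (\ref{eq:dual}) on the right by $\bH\bQ$ and use $\bQ=\bQ_i-\bPi_i$ in the $i$-th term:
\[
\bH\bQ-\bQ\bH\bQ=\sum_{i=1}^m\Big\{\frac1{\tau_i}\bz_i\bz_i^\top\bQ_i\bH\bQ_i-\frac{\tau_i'}{\tau_i^2}\bz_i\bz_i^\top\bQ_i\Big\}.
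\]
The same argument and the first claim give $\bH\bA-\mb S=\bK\mb S-\sum_j\sigma_{j,n}\bK_j\bA+O(n^{-1/2})$. Solving for $\mb S$ ends the proof.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:limit}}

Take a subsequence along which $\gamma_{j,n}\to\gamma_j$ and $\sigma_{j,n}\to\sigma_j$ for all $j$. By Proposition~\ref{prop:equiv}, $m_j=\tr(\bK_j\bA)+O(n^{1/2})$, so Lemma~\ref{lem:toep} gives $c_j=\int\gamma_jf_j/(1+\sum_l\gamma_lf_l)$. The rescaling in (\ref{eq:norm}) is unique, whence $\gamma_j=1$. Likewise, $m_j\sigma_{j,n}=\tr(\bK_j\mb S)$ gives
\[
c_j\sigma_j=\int\frac{f_j\,(g+\sum_l\sigma_lf_l)}{(1+f)^2},
\]
which is (\ref{eq:system}). Thus $\gamma_{j,n}\to1$ and $\sigma_{j,n}\to\sigma_j=\int\pi_jg$ along the whole sequence.

By (\ref{eq:loo}) and Proposition~\ref{prop:equiv}, $\be^\top\bQ\be=\be^\top\bA\be+O_2(n^{-1/2})$, and $\be^\top\bA\be$ is bounded away from zero. In (\ref{eq:exact}) the numerator is bounded, and $1/\be^\top\bQ\be=O_*(1)$ by Lemma~\ref{lem:prob}(c). Since $\bA=\bT(1+f)^{-1}+o(1)$, it follows that
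\[
\mathrm{MSPE}_h=\frac{\be^\top\mb S\be}{(\be^\top\bA\be)^2}+o(1)=\mb u^\top\bT\Big(g+\sum_j\sigma_jf_j\Big)\mb u+o(1),\qquad\mb u=\frac{\bT(1+f)^{-1}\be}{\be^\top\bT(1+f)^{-1}\be}.
\]
The vector $\mb u$ minimizes $\mb u^\top\bT(1+f)\mb u$ subject to $u_n=1$. Equivalently, $v_n(z)=\sum_{t\in\mathcal I}u_tz^{n-t}$ minimizes $\int|v_n|^2(1+f)$ over $1+\operatorname{span}(z^h,\dots,z^{n-1})$. These spans increase to a dense subspace of $z^hH^2$, so $v_n\to v$ in $L^2$. Hence $\mathrm{MSPE}_h\to\int|v|^2(g+\sum_j\sigma_jf_j)=\int k_hg$.

For the second equality in (\ref{eq:limit}), write $|v|^2(1+f)=1-2\operatorname{Re}(1-v)+\omega$. By (\ref{eq:WK}) the left side is a trigonometric polynomial of degree less than $h$, whereas $\operatorname{Re}(1-v)$ has no frequency $s$ with $|s|<h$. Convolution with $D_h$ gives $|v|^2(1+f)=1+D_h*\omega$. Therefore
\begin{equation}\label{eq:kernel}
k_h=1+D_h*\omega+\sum_j\big(P_j\pi_j-|v|^2f_j\big),
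\end{equation}
and (\ref{eq:limit}) follows.

Finally, let $J=1$ and $f=\eps\varphi$ with $\int\varphi=1$, so that $c=\eps+O(\eps^2)$. Comparing $v$ with the filter $1$ gives $\int\omega\le\int f$. As $|v|^2\ge1-2|1-v|$, this implies $\int|1-v|^2\le2\int|1-v|f$, so $1-v=O(\eps)$ in $L^2$. Consequently each of $\omega$, $|v|^2f$ and $P_1\pi_1$ equals $\eps\varphi+O(\eps^2)$ in $L^1$. By (\ref{eq:kernel}),
\begin{equation}\label{eq:small}
R_h(g;\eps\varphi)=\int g+\eps\int(D_h*\varphi)g+O(\eps^2).
\end{equation}
Since $\hat\varphi=\rho_x$, this is the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

Let $L=\int\log(1+f)=-\int\log(1-q)>0$. For $h=1$, (\ref{eq:WK}) gives $|v|^2=e^L(1-q)$. Hence, with $U$ as in (\ref{eq:system}),
\begin{equation}\label{eq:R1}
R_1(g;\mb f)=e^L\int U,\qquad U=(1-q)g+q\bs,\qquad\bs=\frac1q\sum_jq_j\sigma_j .
\end{equation}
The function $\bs$ is constant when $J=1$. The next proposition controls it for every design.

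\begin{proposition}\label{prop:balance}
If $g\ge0$ and $\int g>0$, then $\bs>0$ and
\begin{equation}\label{eq:balance}
\int q(1-q)(g-\bs)=0,\qquad\int q(1-q)\frac{g-\bs}{\bs}\le0 .
\end{equation}
\end{proposition}

\begin{proof}
We have $\sigma_j=\int\pi_jg>0$ and $U-\bs=(1-q)(g-\bs)$. System (\ref{eq:system}) says that $\int q_j(U-\sigma_j)=0$ for each $j$. Summing over $j$ gives $\int q(U-\bs)=0$, which is the equality. Dividing by $\sigma_j$ before summing gives $\int(U\sum_jq_j/\sigma_j-q)=0$. Now $U\ge0$ and, by the Cauchy--Schwarz inequality, $\sum_jq_j/\sigma_j\ge q/\bs$. Thus $\int q(U/\bs-1)\le0$, which is the inequality.
\end{proof}

\begin{proposition}\label{prop:gain}
If $0\le g\le\Delta$, then $\int(g-U)\le L$ for every design.
\end{proposition}

\begin{proof}
We may assume that $\int g>0$. Put $A=q(1-q)$ and $B=-\log(1-q)$, so that $A\le B$. We claim that, pointwise,
\begin{equation}\label{eq:pointwise}
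(g-\bs)\big(q^2-A/\bs\big)\le B .
\end{equation}
For fixed values of $q$ and $\bs$ the left side is affine in $g$, so it suffices to check $g=0$ and $g=\Delta$. At $g=0$ it equals $A-\bs q^2\le B$. At $g=\Delta$ it equals
\[
\Delta q^2+A-\big(\Delta A/\bs+\bs q^2\big)\le\big(q\sqrt\Delta-\sqrt A\big)^2\le B,
\]
because $-\sqrt B\le q\sqrt\Delta-\sqrt A\le\sqrt B$ by (\ref{eq:Delta}). This proves the claim. By (\ref{eq:balance}) and (\ref{eq:pointwise}),
\[
\int(g-U)=\int q(g-\bs)=\int q^2(g-\bs)\le\int B+\int A\,\frac{g-\bs}{\bs}\le L .\qedhere
\]
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:threshold}}

(i) Rescale $g$ so that $\inf g=1$. Replacing $g$ by $g-1$ replaces $U$ by $U-1$. Hence $U\ge1$ and, by Proposition~\ref{prop:gain}, $\int U\ge\int g-L$. From (\ref{eq:R1}),
\[
R_1(g;\mb f)\ge\int U+e^L-1\ge\int g+e^L-1-L>\int g .
\]

(ii) Let $x$ attain the minimum in (\ref{eq:Delta}), and put $A=x(1-x)$, $B=-\log(1-x)$ and $\beta=\sqrt{AB}$. Then
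\begin{equation}\label{eq:beta}
(A+\beta)(B+\beta)=\beta\big(\sqrt A+\sqrt B\big)^2=\beta\Delta x^2 .
\end{equation}
Choose symmetric sets $E,F$ of positive measure with $\inf_Eg-\sup_Fg>\Delta\int g$. For small $\eps$, let $E_\eps\subset E$ be symmetric with measure $\eps$. Define a design with $J=1$ by $f=q/(1-q)$, where
\[
q=x\ \text{ on }E_\eps,\qquad q=\eps\beta/|F|\ \text{ on }F,\qquad q=\eps^2\ \text{ elsewhere}.
\]
Let $g_+$ and $g_-$ be the averages of $g$ over $E_\eps$ and $F$. Then $L=\eps(B+\beta)+O(\eps^2)$ and $\bs=(Ag_++\beta g_-)/(A+\beta)+O(\eps)$. By (\ref{eq:balance}) and (\ref{eq:beta}),
\[
\int(g-U)=\int q^2(g-\bs)=\eps\,\frac{\beta x^2(g_+-g_-)}{A+\beta}+O(\eps^2)=\eps(B+\beta)\frac{g_+-g_-}{\Delta}+O(\eps^2).
\]
Therefore
\[
R_1(g;f)-\int g=\eps(B+\beta)\Big\{\int g-\frac{g_+-g_-}\Delta\Big\}+O(\eps^2),
\]
which is negative for small $\eps$.

(iii) Part (i) gives $\kappa_1\ge1+\Delta$. If $\kappa>1+\Delta$, part (ii) applies to the function equal to $\kappa$ on a small symmetric set and to $1$ elsewhere. Thus $\kappa_1=1+\Delta$. By (\ref{eq:WK}), the $h$-step filter of $1+f(h\lambda)$ is $v(z^h)$, where $v$ is the one-step filter of $1+f$. So $R_h(g(h\,\cdot);f(h\,\cdot))=R_1(g;f)$, and $\kappa_h\le\kappa_1$.

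The positive and negative parts of $D_h$ have integrals $(\Lambda_h+1)/2$ and $(\Lambda_h-1)/2$. Let $g=\kappa$ on $\{D_h<0\}$ and $g=1$ elsewhere. If $\kappa>1+2/(\Lambda_h-1)$, then $\int D_hg<0$. Take an even $\varphi$ with $\int\varphi=1$, bounded and bounded away from zero, and so concentrated near $\lambda=0$ that $\int(D_h*\varphi)g<0$. Then (\ref{eq:small}) gives $R_h^*(g)<\int g$, which proves the upper bound.

For the lower bound, take any design. By (\ref{eq:kernel}), $\int(k_h-1)=\int\omega$. Also $k_h-1\ge D_h*\omega-\omega$, because $|v|^2f\le\omega$. Hence
\[
\int(1-k_h)_+\le\Big(\frac{\Lambda_h-1}2+1\Big)\int\omega=\frac{\Lambda_h+1}2\int\omega .
\]
For $1\le g\le\kappa$ we obtain
\[
R_h(g;\mb f)-\int g=\int(k_h-1)+\int(k_h-1)(g-1)\ge\Big\{1-(\kappa-1)\frac{\Lambda_h+1}2\Big\}\int\omega ,
\]
which is nonnegative if $\kappa\le1+2/(\Lambda_h+1)$. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

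In both parts we normalize $\inf g=1$ and write $\kappa=\sup g$, $\ell=\log\kappa$ and $\delta(u)=|\{\log g\le u\}|$.

(i) Let $R$ be the infimum of $R_h(g;f)$ over the designs with $J=1$. Then $0<V_h(g)\le R\le\int g\le\kappa$. For $0\le u\le\ell$, put $g_u=\max(g,e^u)$ and $V(u)=V_h(g_u)$, and let $v_u$ be the prediction error filter of $g_u$. Note that $V(0)=V_h(g)$ and $V(\ell)=\kappa$.

For $0<u<\ell$, consider the design $f=2e^{-u}g_u-1\ge1$. The filter of $1+f$ is $v_u$, and $q=1/2$ on a set of measure $\delta(u)>0$. Thus $\int q\le1-\delta(u)/2$ and $\int q(1-q)\ge\delta(u)/4$. Since $(1-q)g\le e^u/2$,
\[
\sigma_1=\frac{\int q(1-q)g}{\int q(1-q)}\le e^u\Big(\frac2{\delta(u)}-1\Big).
\]
Moreover $\int|v_u|^2g\le V(u)$ and $P_1\le2e^{-u}V(u)$. It follows that
\begin{equation}\label{eq:level}
R\le\int|v_u|^2g+P_1\sigma_1\le\frac{4V(u)}{\delta(u)} .
\end{equation}

Next we bound the growth of $V$. By (\ref{eq:WK}) and the Cauchy--Schwarz inequality, $|v_u|^2g_u\le hV(u)$ pointwise. For $u'>u$, the function $g_{u'}-g_u$ is at most $(e^{u'-u}-1)g_u$ and vanishes outside a set of measure $\delta(u')$. Using $v_u$ as a filter for $g_{u'}$, we get
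\[
0\le V(u')-V(u)\le(e^{u'-u}-1)\,h\,\delta(u')V(u).
\]
Hence $V$ is Lipschitz and, as $\delta$ is right-continuous, $V'\le h\delta V$ almost everywhere. With (\ref{eq:level}) this gives $V'/V^2\le4h/R$. Integrating over $[0,\ell]$,
\[
\frac1{V_h(g)}-\frac1\kappa\le\frac{4h\ell}R .
\]
Since $R\le\kappa$, we conclude that $R/V_h(g)\le1+4h\ell$.

(ii) Only the lower bound remains. For large $\ell$, put $\ell_1=\ell-\ell^{3/4}$ and choose an even $g$ with values in $[1,\kappa]$ such that
\[
\delta(u)=\frac1{\max(\ell_1-u,\ \ell^{1/2})}\qquad(0\le u<\ell).
\]
In particular, $g=\kappa$ outside a set of measure $\ell^{-1/2}$. Let $F(u)=\int(u-\log g)_+$, so that $F=0$ on $(-\infty,0]$ and $F'=\delta$ almost everywhere. For $0\le u\le\ell_1-\ell^{1/2}$ we have $e^{F(u)}=\ell_1\delta(u)$. From there up to $\ell$, $\delta$ equals $\ell^{-1/2}$ and $F$ increases. Consequently
\begin{equation}\label{eq:F}
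\delta(u)\le e^{F(u)}/\ell_1\quad\text{for all }u<\ell,\qquad\log\frac\kappa{V_1(g)}=F(\ell)\ge\ell^{1/4}.
\end{equation}

Take any design for which $\rho=R_1(g;\mb f)/V_1(g)\le4\ell$; for the other designs there is nothing to prove. All the estimates below are uniform in the design. Put $S=\int U$ and $\chi=(1-q)g$, so that $\chi\le\min(g,U)$. By (\ref{eq:WK}), (\ref{eq:R1}) and (\ref{eq:F}),
\begin{equation}\label{eq:rho}
-\log\rho=\int\log\frac\chi S,\qquad S\le4\ell\,V_1(g)\le4\ell\,\kappa\,e^{-\ell^{1/4}}.
\end{equation}
Let $u=\log(\ell^2S)$ and $E=\{\log g\le u\}$. For large $\ell$ we have $u<\ell$, so $|E|=\delta(u)\le\ell^{-1/2}$. Since $1-q=\chi/\kappa$ on $\{g=\kappa\}$, we also have $\int(1-q)\le\ell^{-1/2}+S/\kappa\le2\ell^{-1/2}$. Therefore
\[
\eta:=1-\int_{E^c}q^2\le|E|+2\int(1-q)\le5\ell^{-1/2}.
\]
Now use in turn $U\ge q\bs$, the inequality in (\ref{eq:balance}), and $1-q\le e^{-u}\chi$ on $E^c$:
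\begin{equation}\label{eq:b}
\int q^2\frac\chi U\le\int q(1-q)\frac g{\bs}\le\int q(1-q)\le\frac{\delta(u)}4+\ell^{-2}=:b .
\end{equation}
Note that $\ell^{-2}\le b\le1$. We split the integral in (\ref{eq:rho}) into three parts. From $\chi\le g$, $\log(\chi/U)\le0$, $\log x\le x-1$ and (\ref{eq:b}),
\begin{align*}
\int_E\log\frac\chi S&\le\int_E(\log g-u+2\log\ell)=-F(u)+2|E|\log\ell,\\
\int_{E^c}\log\frac US&\le\int_{E^c}\Big(\frac US-1\Big)\le|E|,\\
\int_{E^c}\log\frac\chi U&\le\int_{E^c}q^2\log\frac\chi U\le\int_{E^c}q^2\Big(\frac\chi{bU}-1+\log b\Big)\le\log b+\eta(1-\log b).
\end{align*}
Adding them gives $-\log\rho\le\log(be^{-F(u)})+O(\ell^{-1/2}\log\ell)$. By (\ref{eq:F}), $be^{-F(u)}\le1/(4\ell_1)+\ell^{-2}$. Hence $\rho\ge(4-o(1))\ell$. \qed

\appendix
\section{Technical lemmas}\label{app}

The constant $C$ may change from line to line and does not depend on $n$.

\begin{lemma}\label{lem:prob}
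Assume (C2)--(C3), and let $i$ be in group $j$. Then:
\begin{itemize}
\item[(a)] for every $r\ge1$ and all deterministic $\mb a$ and $\mb M$, the $L^r$ norms of $\mb a^\top\bz_i$ and $\bz_i^\top\mb M\bz_i-\tr(\bK_j\mb M)$ are at most $C_r\norm{\mb a}$ and $C_r\norm{\mb M}_F$;
\item[(b)] $n/\tau_i=O_*(1)$;
\item[(c)] $1/\be^\top\bQ\be=O_*(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The vector $\bz_i$ is the image of $\boldsymbol\xi=(\xi_{t,i})_{t\le n}$ under a linear map of norm $\norm{\bK_j}^{1/2}\le C$. A linear form in $\boldsymbol\xi$ is sub-Gaussian, with constant proportional to the $\ell^2$ norm of its coefficients. By the Hanson--Wright inequality \citep{RV13}, a centred quadratic form in $\boldsymbol\xi$ has $L^r$ norm at most $C_r$ times the Frobenius norm of its matrix. Both facts pass from finite to infinite sums by Fatou's lemma.

(b) We use Theorem~1.1 of \citet{RV15}: if a random vector has independent coordinates with densities bounded by $M$, then its orthogonal projection onto a $k$-dimensional subspace has density at most $(CM)^k$. Let $\boldsymbol\zeta\in\mathbb R^k$ be a linear function of the $\xi_{t,i}$ with covariance matrix at least $C^{-1}\mb I$. Keep finitely many of the $\xi_{t,i}$, enough to give a covariance matrix at least $(2C)^{-1}\mb I$, and condition on the others. The cited theorem shows that $\boldsymbol\zeta$ has density at most $C^k$. Therefore
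\begin{equation}\label{eq:ball}
\Pr\big(\norm{\boldsymbol\zeta}\le t\sqrt k\big)\le(Ct)^k\qquad(t>0).
\end{equation}
Apply this, conditionally on $\bQ_i$, to the coordinates of $\bQ_i\bz_i$ in an orthonormal basis of the range of $\bQ_i$. Then $\norm{\boldsymbol\zeta}^2=\tau_i$ and $k=N+2-m\sim(1-c)n$, and (b) follows by integration.

(c) For unit vectors $\mb a,\mb b$, the variable $\mb a^\top\mb X\mb b$ is sub-Gaussian with a bounded constant. A union bound over $1/4$-nets of the two spheres gives $\Pr(\norm{\mb X}>M\sqrt N)\le2e^{-M^2N/C}$ for $M\ge C$. For each unit $\mb b$, (\ref{eq:ball}) applies to $\mb X\mb b$ with $k=N$. For $t\le M$, the unit sphere of $\mathbb R^m$ has a $(t/M)$-net with at most $(3M/t)^m$ points. Hence the smallest singular value of $\mb X$ satisfies
\[
\Pr\big(s_{\min}(\mb X)\le t\sqrt N\big)\le(3M/t)^m(2Ct)^N+2e^{-M^2N/C}.
\]
Take $M=t^{-\alpha}$ with $\alpha=(1-c)/4$. For large $n$ we have $(1+\alpha)m\le(1-\alpha)N$. So, for all $t$ below a fixed positive constant, the right side is at most $(Ct^\alpha)^N+2\exp(-t^{-2\alpha}N/C)$. Thus $\sqrt N/s_{\min}(\mb X)=O_*(1)$. Since $\norm{\bx_n}^2=O_*(n)$, the second identity in (\ref{eq:exact}) gives (c).
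\end{proof}

The second lemma is a classical Szeg\H{o}-type limit. We include the proof because the index set $\mathcal I$ has a gap.

\begin{lemma}\label{lem:toep}
Let $\varphi_1,\dots,\varphi_k$ be bounded, real and even, and let $\epsilon_l\in\{-1,1\}$, with $\inf\varphi_l>0$ whenever $\epsilon_l=-1$. Then $n^{-1}\tr\prod_l\bT(\varphi_l)^{\epsilon_l}\to\int\prod_l\varphi_l^{\epsilon_l}$.
\end{lemma}

\begin{proof}
We have $\norm{\bT(\varphi)}\le\sup|\varphi|$ and $\norm{\bT(\varphi)}_F^2\le n\int\varphi^2$. For trigonometric polynomials, the matrix $\bT(\varphi_1)\bT(\varphi_2)-\bT(\varphi_1\varphi_2)$ has a bounded number of nonzero entries. Fej\'er means converge in $L^2$ and do not increase the supremum norm, so this matrix has Frobenius norm $o(n^{1/2})$ for all bounded $\varphi_1,\varphi_2$. If $\inf\varphi>0$, the same then holds for $\bT(\varphi)^{-1}-\bT(1/\varphi)=\bT(\varphi)^{-1}\{\mb I-\bT(\varphi)\bT(1/\varphi)\}$. Thus the product differs from $\bT(\prod_l\varphi_l^{\epsilon_l})$ by $o(n^{1/2})$ in Frobenius norm, and the two traces differ by $o(n)$.
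\end{proof}

\end{document}
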